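# Minimax-Optimal In Situ Characterization of Analog Quantum Pulses via an Exact Fourier Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The phase waveform of an analog qubit drive can be learned from end-to-end propagators measured at several drive amplitudes. With $L+1$ amplitudes and $M$ shots at each, Dong, Kang and Niu obtained the error $\mathcal O(L^{-2}+M^{-1/2})$ away from the ends of the pulse, and argued that second order is optimal. For the same pulses and experiments, we give an explicit estimator whose expected maximal error over the whole pulse is $\mathcal O(e^{-c\sqrt L\log^{3/2}L}+M^{-1/2})$. No estimator improves this bound except in its constants. Without shot noise, the optimal error is $L^{-(2+o(1))L}$. When $N$ shots can be distributed freely, the optimal pointwise root-mean-square error is of order $(\log\log N)/\sqrt N$, even among adaptive protocols. The estimator rests on an exact Fourier representation of the propagator and needs neither a small pulse nor an initial guess.

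## I. Introduction

An analog quantum simulator is only as accurate as the waveform that reaches its qubits. Often the evolution cannot be stopped partway, so the waveform must be inferred from the complete propagator. The cost of this inference is measured by the number of drive settings, the strongest drive, and the number of shots.

Dong, Kang and Niu [1] approached the problem through quantum signal processing (QSP). They fit a piecewise-constant surrogate, interpolate it by splines, and apply Richardson extrapolation. The resulting bias is of second order in the interior and of first order at the ends. We know of no later improvement. Stability is known for related inverse problems with complete data, including self-adjoint Dirac operators [2] and the discrete nonlinear Fourier transform behind QSP [3]. Optimal rates for quantum function estimation are known when the function can be probed locally [4]. These results do not cover finitely many noisy end-to-end propagators.

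In this paper we remove the surrogate and determine the optimal rates. One combination of the propagator's entries is exactly the Fourier transform of two point masses and an entire density. We estimate this measure by linear least squares, convert it into Taylor coefficients of the pulse by a recursion, and finish with a few Gauss–Newton steps. We then prove lower bounds that apply to every estimator.

Several ingredients are classical. In a rotating frame the dynamics is a Zakharov–Shabat system, and our representation is its transformation operator [5]. Recovering the Cauchy data of such a kernel and then solving a hyperbolic problem is the strategy of Rundell and Sacks [6]. Kravchenko and Torba [7] approximate these kernels by polynomials. Hrycak and Gröchenig [8] analyzed polynomial least squares from Fourier samples. Adcock, Hansen and Shadrin [9] showed that its condition number is at least $e^{cd^2/L}$ at degree $d$, and conjectured a matching upper bound. One of our lemmas is such an upper bound in the easier oversampled case, and one of our lower bounds adapts their stability barrier. Our contribution is the sharp analysis of the nonlinear statistical problem.

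## II. Results

We first fix the model and state the improved reconstruction guarantee. We then show that it is optimal, and finally optimize the experiments themselves.

### Pulse Model and Experiments

Let $U_\phi(\omega)$ be the propagator over $[0,T]$ of

$$H_\omega(t)=\omega\,\big(\cos\phi(t)\,X+\sin\phi(t)\,Y\big).$$

The unknown pulse belongs to the Bernstein-type class of Ref. [1], whose implicit constant we call $A$:

$$\mathscr P_{\beta,A}=\{\phi\in C^\infty([0,T];\mathbb R):\ \|\phi^{(k)}\|_\infty\le A\beta^k\ \text{for all }k\ge0\}.$$

The Hamiltonian depends on $\phi$ only modulo $2\pi$, so the estimation error $|\hat\phi(t)-\phi(t)|$ is measured modulo $2\pi$.

A *shot* prepares a state, runs the pulse once, and makes a measurement. Our estimator uses only Pauli eigenstates and Pauli measurements. Our lower bounds allow ancillas and arbitrary states and measurements, chosen according to earlier outcomes. As in Ref. [1], we take $M$ shots at each amplitude

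$$\omega_j=\frac LT\,\theta_j,\qquad \theta_j=\frac{(2j+1)\pi}{4L+4},\qquad j=0,\dots,L. \tag{1}$$

(Theorem 1 of Ref. [1] prints $\theta_j$ in place of $\omega_j$. Its algorithm samples $\theta=\omega T/L$ at these points, which is Eq. (1).) That theorem states

$$\sup_{t\ \mathrm{interior}}\mathbb E|\hat\phi(t)-\phi(t)|\le C_1\frac{\beta^2T^2}{L^2}+\frac{C_2}{\sqrt M}. \tag{2}$$

Near the ends, the first term becomes $\mathcal O(\beta T/L)$. For the maximal error, the second becomes $\mathcal O(\sqrt{(\log L)/M})$.

### Pulse Reconstruction beyond Second Order

Our estimator, described in the Methods section, is a polynomial of degree at most $d$. It does not use the values of $A$ or $\beta$.

**Theorem 1 (End-to-end reconstruction).** *Fix $0<\varepsilon\le1$. There are an absolute constant $C_0\ge1$ and a constant $C=C(A,\beta T,\varepsilon)$ such that, for all positive integers $L,M,d$ with $d\le(2-\varepsilon)L$ and all $\phi\in\mathscr P_{\beta,A}$,*

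$$\mathbb E\sup_{0\le t\le T}|\hat\phi(t)-\phi(t)|\le\Big(\frac Cd\Big)^d+C\,\frac{1+L^{-1/4}e^{C_0d^2/L}}{\sqrt M}. \tag{3}$$

*In particular, $d=\max\{1,\lfloor\sqrt{L\log L/(4C_0)}\rfloor\}$ gives*

$$\mathbb E\sup_{0\le t\le T}|\hat\phi(t)-\phi(t)|\le C_1e^{-c\sqrt L\log^{3/2}L}+\frac{C_2}{\sqrt M}, \tag{4}$$

*where $c>0$ is absolute and $C_1,C_2$ depend only on $A$ and $\beta T$.*

The proof is in Section B. Compared with Eq. (2), the bias decays faster than every power of $L$, the ends of the pulse are included, and the supremum moves inside the expectation with no logarithmic loss.

### Optimality of the Reconstruction

The optimality argument in Ref. [1] concerns the accuracy of phases assigned to short segments, and does not constrain other estimators. To cover all of them, define the minimax error of the experiments (1),

$$\mathcal R(L,M)=\inf\ \sup_{\phi\in\mathscr P_{\beta,A}}\mathbb E\sup_t|\hat\phi(t)-\phi(t)|,$$

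where the infimum is over states, measurements and estimators.

**Theorem 2 (Lower bounds).** *There are $c=c(A,\beta T)>0$ and an absolute $c_0>0$ such that the following hold for all $L,M\ge1$.*

*(a) $\mathcal R\ge c/\sqrt M$. If $M\ge M_0(A,\beta T)$, then $\mathcal R\ge c_0e^{A\min(1,\beta T)/32}/\sqrt M$.*

*(b) For every integer $d$ with $\sqrt{120L}\le d\le2L$,*

$$\mathcal R\ge\min\Big\{\Big(\frac cd\Big)^d,\ \frac{c\,e^{d^2/(120L)}}{L^{3/2}\sqrt M}\Big\}.$$

*(c) $\mathcal R\ge(c/L)^{2L+2}$. This also holds for any other fixed $L+1$ amplitudes, even if the propagators are known exactly.*

By part (a), the noise constant must depend on the pulse class. Parts (b) and (c) determine the role of $L$.

**Corollary 3 (Sharp rates).** *(i) Fix $K\ge C_2$. The smallest $b(L)$ such that $\mathcal R(L,M)\le b(L)+K/\sqrt M$ for all $M$ satisfies*

$$b(L)=\exp\big(-\Theta(\sqrt L\log^{3/2}L)\big)\qquad(L\to\infty).$$

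*(ii) As $L,M\to\infty$ at any relative speed,*

$$\log\frac1{\mathcal R(L,M)}=(1+o(1))\min\Big\{2L\log L,\ \frac12\log M\Big\}.$$

*In particular, $\lim_{M\to\infty}\mathcal R(L,M)=L^{-(2+o(1))L}$.*

### Optimal Use of a Total Shot Budget

Strong drives probe fine features, which contribute little to the error, so they should receive fewer shots. Let $\mathcal R^*(N)$ be the minimax value of $\sup_t(\mathbb E|\hat\phi(t)-\phi(t)|^2)^{1/2}$ over all protocols with $N$ shots. The amplitudes may now be unbounded and chosen adaptively. This error dominates the one in Eq. (2).

**Theorem 4 (Optimal shot complexity).** *For $N\ge16$, with constants depending only on $A$ and $\beta T$,*

$$c\,\frac{\log\log N}{\sqrt N}\le\mathcal R^*(N)\le C\,\frac{\log\log N}{\sqrt N}.$$

*A nonadaptive design with shot counts proportional to $1/\omega_j$ attains the upper bound.*

The table gives the orders of the resources that guarantee mean error $\epsilon$ at each time. In every row, $\omega_{\max}T$ has the same order as the number of amplitudes.

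| Guarantee | Amplitudes | Total shots |
|---|---|---|
| Ref. [1], interior | $\epsilon^{-1/2}$ | $\epsilon^{-5/2}$ |
| Ref. [1], whole pulse | $\epsilon^{-1}$ | $\epsilon^{-3}$ |
| Theorem 1 | $\log^2\epsilon^{-1}/(\log\log\epsilon^{-1})^3$ | $\epsilon^{-2}\log^2\epsilon^{-1}/(\log\log\epsilon^{-1})^3$ |
| Theorem 4 | $\log^2\epsilon^{-1}/(\log\log\epsilon^{-1})^2$ | $\epsilon^{-2}(\log\log\epsilon^{-1})^2$ |

## III. Discussion

The second-order bias in Eq. (2) comes from the reconstruction method. The data themselves reach the shot-noise level with polylogarithmically many drive settings of polylogarithmic strength.

Our results concern rates over a fixed pulse class. We have not optimized the constants or tracked their dependence on $\beta T$, and we make no numerical claim for small $L$. The proofs use the Bernstein condition at all orders and assume ideal preparation and measurement. The lower bounds involving shot counts do not cover protocols that use the pulse several times coherently. Extensions to those protocols, to finite smoothness, and to several qubits are left open.

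## IV. Methods

From now on we rescale time so that $T=1$. This replaces $\beta$ by $\beta T$ and $\omega$ by $\omega T$.

### An Exact Fourier Representation of the Propagator

Put $F_\phi(\omega)=U_\phi(\omega)_{00}+U_\phi(\omega)_{01}$. Since $U_\phi(-\omega)=ZU_\phi(\omega)Z$, one propagator gives both values $F_\phi(\pm\omega)$. For a measure on $[-1,1]$, write $\hat\nu(\omega)=\int e^{-i\omega x}\,d\nu(x)$. The subscripts $\mathrm e$ and $\mathrm o$ denote even and odd parts.

**Lemma 5.** *Let $\phi$ be entire and real on $\mathbb R$, and put $q=\phi'/2$. There are entire functions $a(t,v)$ and $b(t,v)$, real on $\mathbb R^2$, with*

$$a_t=-q(t)b,\qquad b_t+b_v=q(t)a,\qquad a(t,t)=0,\qquad b(t,0)=q(t). \tag{5}$$

*Set $k(x)=\frac12(a+ib)(1,\frac{1-x}2)$ and $\alpha_\pm=e^{-i(\phi(1)\mp\phi(0))/2}$. Then $F_\phi=\hat\mu_\phi$, where*

$$\mu_\phi=c_+\delta_1+c_-\delta_{-1}+g_\phi\,dx,\qquad c_\pm=\frac{\alpha_+\pm\alpha_-}2,\qquad g_\phi=\alpha_+k_{\rm e}+\alpha_-k_{\rm o}.$$

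The proof is in Section C. These relations are inverted by

$$\alpha_\pm=c_+\pm c_-,\qquad k=\frac{g_{\rm e}}{\alpha_+}+\frac{g_{\rm o}}{\alpha_-},\qquad e^{i\phi(0)}=\frac{\alpha_+}{\alpha_-}. \tag{6}$$

Let $a_{m,l}$ and $b_{m,l}$ be the derivatives $\partial_t^m\partial_v^l$ of $a$ and $b$ at $(1,0)$, and let $q_m=q^{(m)}(1)$. Differentiating Eq. (5) gives the recursion

$$\begin{gathered}a_{0,l}+ib_{0,l}=2(-2)^lk^{(l)}(1),\qquad q_m=b_{m,0},\\ a_{m+1,l}=-\sum_{r=0}^m\binom mrq_rb_{m-r,l},\qquad b_{m+1,l}=-b_{m,l+1}+\sum_{r=0}^m\binom mrq_ra_{m-r,l}.\end{gathered} \tag{7}$$

### Learning the Pulse from Its Fourier Data

Write $\omega_j=(j+\frac12)h$ for $j\in\mathbb Z$. In Eq. (1), $h=\pi L/(2L+2)$. Let $d_M$ be the largest integer with $d_M^{d_M}\le M$. We first replace $d$ by $\min(d,d_M)$. We then replace $L$ by $\min(L,d^2)$, keeping $h$ and discarding the unused experiments.

Put $S\nu=(\hat\nu(\omega_j))_{j=-L-1}^{L}$ and $\mathcal F(\phi)=S\mu_\phi$. Let $\mathcal V_n$ be the space of measures $c_+\delta_1+c_-\delta_{-1}+p\,dx$ with $p$ a complex polynomial of degree at most $n$. Let $\Pi_d$ be the real polynomials of degree at most $d$.

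1. **Tomography.** Estimate the propagators and align their signs as in Section G. This gives an estimate $y$ of $\mathcal F(\phi)$.
2. **Linear fit.** Minimize $\|S\tilde\mu-y\|$ over $\tilde\mu\in\mathcal V_d$. Obtain $\tilde\alpha_\pm$ and $\tilde k$ from Eq. (6).
3. **Recursion.** Run Eq. (7) from $\tilde k$ for $m+l<d$, and set
$$\phi_0(t)=\arg\frac{\tilde\alpha_+}{\tilde\alpha_-}+2\int_0^t\sum_{m<d}\tilde q_m\frac{(s-1)^m}{m!}\,ds.$$
4. **Refinement.** Perform $\lceil2\log_2d\rceil+1$ steps $\phi_{i+1}=\phi_i+J_i^+(y-\mathcal F(\phi_i))$ and return the last iterate. Here $J_i$ is the derivative of $\mathcal F$ on $\Pi_d$ at $\phi_i$, and $J_i^+$ is its real least-squares inverse.

If a step is undefined, return $0$. After tomography, the cost is $\mathrm{poly}(d)$ arithmetic operations and $\mathcal O(\log d)$ evaluations of the two-level model and its derivative. We treat these computations as exact.

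For Theorem 4, the least squares in Step 4 use the weighted norm $\|y\|_w^2=\sum_j|y_j|^2/|\omega_j|$.

### Conditioning and Convergence

It will suffice to analyze the regime

$$d\ge d_0,\qquad \frac d{2-\varepsilon}\le L\le d^2,\qquad M\ge d^d,\qquad \frac\pi2-0.04\le h\le\frac\pi2, \tag{8}$$

where $d_0=d_0(A,\beta,\varepsilon)$ is large. Let $\phi_*$ be the degree-$d$ Taylor polynomial of $\phi\in\mathscr P_{\beta,A}$ at $t=1$, and let $J$ be the derivative of $\mathcal F$ on $\Pi_d$ at $\phi_*$. Define

$$\kappa=1+L^{-1/4}e^{C_0d^2/L},\qquad \|\psi\|_{C^\gamma}=|\psi(0)|+\sup_{0\le s<t\le1}\frac{|\psi(t)-\psi(s)|}{(t-s)^\gamma}.$$

**Theorem 6 (Conditioning).** *In regime (8), every $\psi\in\Pi_d$ satisfies $\|\psi\|_{C^{1/4}}\le C\kappa\|J\psi\|$. If $L=d^2$, then also $\|\psi\|_\infty\le C\sqrt{\log L}\,\|J\psi\|_w$.*

**Theorem 7 (Linear expansion of the error).** *In regime (8), suppose that $\zeta=y-\mathcal F(\phi)$ satisfies $\|\zeta\|\le d^{-d/3}$. After shifting $\hat\phi$ by a multiple of $2\pi$,*

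$$\|\hat\phi-\phi-J^+\zeta\|_\infty\le(C/d)^d+e^{Cd}\|\zeta\|^2.$$

*This holds for either norm in Step 4, with $J^+$ defined by the same norm.*

Both theorems are proved in Section E.

# Supplementary Information

## A. Notations and Preliminaries

Constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $A,\beta,\varepsilon$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|f\|_{(R)}=\sup_{|z|\le R}|f(z)|$.

In regime (8), we call a quantity *negligible* if, for every fixed $\rho>1$, it is at most $\rho^{-d}$ for all large $d$, uniformly in $\phi,L,M,h$. Multiplication by $e^{Cd}$ preserves this property. Both $L$ and $\kappa$ are at most $e^{Cd}$.

A polynomial $p$ of degree at most $n$ on $[-1,1]$ satisfies the classical Nikolskii and Bernstein inequalities

$$\begin{gathered}\|p\|_\infty\le\tfrac{n+1}{\sqrt2}\|p\|_2,\qquad \|p\|_\infty\le(n+1)^2\|p\|_1,\\ |p(\pm(1+u))|\le e^{n\sqrt{2u}}\|p\|_\infty\quad(u\ge0),\qquad \|p\|_{(R)}\le(7R)^n\|p\|_\infty\quad(R\ge1).\end{gathered} \tag{A1}$$

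The last one also holds with the maximum taken over $[0,1]$. Combined with Cauchy's estimate, it gives

$$\psi\in\Pi_d,\quad \|\psi\|_\infty\le(c/d)^d\quad\Longrightarrow\quad\psi\in\mathscr P_{\beta,A}. \tag{A2}$$

Every $\phi\in\mathscr P_{\beta,A}$ extends to an entire function, and

$$\|\phi\|_{(R)},\ \|\phi_*\|_{(R)}\le Ae^{\beta(R+1)},\qquad\|\phi-\phi_*\|_\infty\le(C/d)^d. \tag{A3}$$

At any real pulse, Duhamel's formula bounds the derivatives with respect to the pulse:

$$\|DU[\psi]\|\le|\omega|\,\|\psi\|_\infty,\qquad\|D^2U[\psi_1,\psi_2]\|\le(|\omega|+\omega^2)\|\psi_1\|_\infty\|\psi_2\|_\infty. \tag{A4}$$

Finally, put $P=2\pi/h\in[4,8]$. The functions $P^{-1/2}e^{-i\omega_jx}$, $j\in\mathbb Z$, form an orthonormal basis of $L^2[-P/2,P/2]$. In particular,

$$\|S(g\,dx)\|\le\sqrt P\,\|g\|_2. \tag{A5}$$

## B. Proof of Theorem 1 and Related Results

We derive the upper bounds from Theorems 6 and 7 and the following lemma, proved in Section G. A centered random vector $\xi$ is *sub-Gaussian with scale $\sigma$* if $\mathbb Ee^{\langle u,\xi\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$, with the real inner product.

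**Lemma 8.** *In regime (8), take $M_j\ge M$ shots at $\omega_j$. There are independent centered vectors $(\xi_j,\xi_{-j-1})\in\mathbb C^2$, $0\le j\le L$, sub-Gaussian with scales $C/\sqrt{M_j}$, such that with probability at least $1-M^{-2}$, for every observed $j$,*

$$|y_j-F_\phi(\omega_j)|\le CM^{-2/5},\qquad|y_j-F_\phi(\omega_j)-\xi_j|\le CM^{-4/5}.$$

### 1. Proof of Theorem 1

First assume (8). On the event of Lemma 8, $\|\zeta\|\le CdM^{-2/5}\le d^{-d/3}$. Theorems 6 and 7 then give

$$\|\hat\phi-\phi-J^+\xi\|_\infty\le(C/d)^d+e^{Cd}M^{-4/5}\le(C/d)^d+M^{-3/4}. \tag{B1}$$

Off this event the error is at most $\pi$.

Since $JJ^+$ is an orthogonal projection, Theorem 6 gives $\|J^+u\|_{C^{1/4}}\le C\kappa\|u\|$ for all $u$. Hence $(J^+\xi)(0)$ is sub-Gaussian with scale $\sigma=C\kappa/\sqrt M$, and the increments of $J^+\xi$ are sub-Gaussian with scale $\sigma|t-s|^{1/4}$. Dyadic chaining [10] yields

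$$\mathbb E\|J^+\xi\|_\infty\le C\sigma\sum_{i\ge0}2^{-i/4}\sqrt{i+1}\le C\sigma.$$

This proves Eq. (3) in regime (8).

In general, the algorithm uses $d'=\min(d,d_M)$ and $L'=\min(L,d'^2)$. If $d'<d_0$, then $d$ or $M$ is bounded, and the right side of Eq. (3) exceeds $\pi$ for large $C$. Otherwise $(d',L')$ satisfies (8). The corresponding factor $\kappa'$ is at most $\kappa$ if $L'=L$, and at most $1+e^{C_0}$ if $L'=d'^2$. If $d'<d$, then $M<(d'+1)^{d'+1}$, so $(C/d')^{d'}=\mathcal O(M^{-1/2})$. Thus Eq. (3) always holds. Substituting the stated degree, with $\varepsilon=1$, gives Eq. (4). ∎

### 2. Proof of Corollary 3

(i) The upper bound is Eq. (4). For the lower bound, apply Theorem 2(b) with $d=\lceil\sqrt{240L\log L}\rceil$ and $L$ large. It gives $\mathcal R\ge\min\{\tau,c\sqrt{L/M}\}$, where $\tau=(c/d)^d$. Take $M=\lceil4K^2/\tau^2\rceil$. For large $L$ the minimum equals $\tau$, while $K/\sqrt M\le\tau/2$. Hence $b(L)\ge\tau/2$.

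(ii) Parts (a) and (c) of Theorem 2 give the lower bound on $\mathcal R$. For the upper bound, use Eq. (3) with $d=\min\{\lfloor(2-\varepsilon)L\rfloor,d_M\}$. Since $e^{C_0d^2/L}\le e^{2C_0d_M}=M^{o(1)}$, we obtain

$$\mathcal R\le L^{-(2-\varepsilon-o(1))L}+M^{-1/2+o(1)}.$$

The number $\varepsilon>0$ is arbitrary. ∎

### 3. Upper bound in Theorem 4

Let $N$ be large and let $d$ be the largest integer with $d^d\le N^{0.9}$. Take $\varepsilon=1$, $L=d^2$, $h=\pi/2$, and

$$M_j=\Big\lfloor\frac N{H\omega_j}\Big\rfloor,\qquad H=\sum_{j=0}^L\frac1{\omega_j}\le C\log L.$$

Then $\sum_jM_j\le N$ and $M=\min_jM_j\ge N^{0.9}$, so (8) holds. Use the weighted norm in Step 4. Equation (B1) remains valid, and its right side is $o(N^{-1/2})$. So is the root-mean-square contribution of the exceptional event.

The vector $(\xi_j/\sqrt{|\omega_j|})_j$ is sub-Gaussian with scale $C\sqrt{H/N}$. Theorem 6 gives $|(J^+u)(t)|\le C\sqrt{\log L}\,\|u\|_w$. Therefore

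$$\big(\mathbb E|(J^+\xi)(t)|^2\big)^{1/2}\le C\frac{\log L}{\sqrt N}\le C\frac{\log\log N}{\sqrt N}.\qquad∎$$

## C. Representing the Propagator by a Kernel

We construct the kernel and bound its dependence on the pulse. We then show that the kernel determines the pulse stably. All pulses in this section are entire and real on $\mathbb R$.

### 1. Construction of the kernel

*Proof of Lemma 5.* Equation (5) follows from the Volterra system

$$a(t,v)=-\int_v^tq(s)b(s,v)\,ds,\qquad b(t,v)=q(t-v)+\int_0^vq(t-v+s)\,a(t-v+s,s)\,ds,$$

with integrals along segments. Put $r=|v|+|t-v|$. Along either segment, $r$ increases at unit speed up to its value at $(t,v)$, and the argument of $q$ has modulus at most $r$. By induction, the $n$th term of the Picard series is $(n+1)$-linear in $q$, and on $\{r\le R\}$ it is bounded by

$$\|q\|_{(R)}^{\,n+1}\,r^n/n!. \tag{C1}$$

The series therefore converges to entire functions that are real on $\mathbb R^2$.

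Write the propagator up to time $t$ as $e^{-i\phi(t)Z/2}V(t)e^{i\phi(0)Z/2}$. Then

$$V'=(-i\omega X+iqZ)V,\qquad V(0)=I. \tag{C2}$$

Let $E(x)=e^{-i\omega xX}$ and

$$W(t)=E(t)+\int_0^t(a+ibZ)(t,v)\,E(t-2v)\,dv.$$

Since $XZ=-ZX$,

$$W'+i\omega XW=(a+ibZ)(t,t)E(-t)+\int_0^t\big[(a_t+ib_tZ)-ibZ\,\partial_v\big]E(t-2v)\,dv.$$

Integrating the last term by parts turns the right side into

$$a(t,t)E(-t)+ib(t,0)ZE(t)+\int_0^t\big(a_t+i(b_t+b_v)Z\big)E(t-2v)\,dv.$$

By Eq. (5) this equals $iqZW$, so $W=V$. The first row at $t=1$ gives

$$U_{00}=\alpha_+\Big(\cos\omega+\int_{-1}^1k\cos\omega x\,dx\Big),\qquad U_{01}=-i\alpha_-\Big(\sin\omega+\int_{-1}^1k\sin\omega x\,dx\Big).$$

Their sum is $\hat\mu_\phi(\omega)$. ∎

If $|x|\le R$, the point $(1,\frac{1-x}2)$ has $r\le R+1$. Hence Eq. (C1), multilinearity and Cauchy's estimate give the following. If $R\ge1$ and $\|\phi_1\|_{(R+2)},\|\phi_2\|_{(R+2)}\le B$, then

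$$\|g_{\phi_1}\|_{(R)}\le C(R,B),\qquad\|g_{\phi_1}-g_{\phi_2}\|_{(R)}\le C(R,B)\,\|\phi_1-\phi_2\|_{(R+2)}. \tag{C3}$$

### 2. Stability for pulses of arbitrary size

For a function on an interval, let $[f]_\gamma=\sup_I|I|^{-\gamma}|\int_If|$, where $I$ runs over subintervals. For $\nu=c_+\delta_1+c_-\delta_{-1}+g\,dx$, put

$$\|\nu\|_\gamma=|c_+|+|c_-|+[g]_\gamma.$$

**Lemma 9.** *Let $\gamma\in\{0,\frac14\}$. Suppose that $\|\phi_1\|_{(4)},\|\phi_2\|_{(4)}\le B$ and $|\phi_1(0)-\phi_2(0)|\le\pi$. Then*

$$\|\phi_1-\phi_2\|_{C^\gamma}\le C(B)\,\|\mu_{\phi_1}-\mu_{\phi_2}\|_\gamma.$$

*Proof.* Let $\Delta$ denote the difference between the two versions of a quantity. Equation (6) gives $|\Delta\phi(0)|+[\Delta k]_\gamma\le C\|\Delta\mu\|_\gamma$. It remains to prove $[\Delta q]_\gamma\le C[\Delta k]_\gamma$.

By Eq. (C1) and Cauchy's estimate, both kernels are bounded in $C^1$ on the triangle $0\le v\le t\le1$. On this triangle, integrating Eq. (5) backward gives

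$$\begin{aligned}a(t,v)&=a(1,v)+\int_t^1q(s)b(s,v)\,ds,\\ b(t,v)&=b(1,v+1-t)-\int_t^1q(s)a(s,v+s-t)\,ds.\end{aligned} \tag{C4}$$

Let $e(t)=[\Delta a(t,\cdot)]_\gamma+[\Delta b(t,\cdot)]_\gamma$, computed on $[0,t]$. Let $n(t)=[\Delta q]_\gamma$, computed on $[t,1]$. Integration by parts gives

$$\Big|\int_t^1\Delta q(s)f(s)\,ds\Big|\le n(t)\,(\|f\|_\infty+\|f'\|_\infty).$$

Subtract the two versions of Eq. (C4), using $\Delta(qb)=q_1\Delta b+b_2\Delta q$ and the same identity for $qa$. This yields

$$e(t)\le e(1)+C\int_t^1e(s)\,ds+Cn(t).$$

The second equation at $v=0$ gives

$$\Delta q(u)=\Delta b(1,1-u)-\int_u^1q_1(s)\Delta a(s,s-u)\,ds+\mathcal O(n(u)).$$

Integrate over $u$ in an interval $I\subset[t,1]$. Use Fubini's theorem for the middle term and Cauchy–Schwarz for the last. Since $|I|^{1/2}\le|I|^\gamma$,

$$n(t)\le e(1)+C\int_t^1e(s)\,ds+C\Big(\int_t^1n(s)^2\,ds\Big)^{1/2}.$$

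Thus $z=(e+n)^2$ satisfies $z(t)\le Ce(1)^2+C\int_t^1z$. Gronwall's inequality gives $n(0)\le Ce(1)\le C[\Delta k]_\gamma$. ∎

## D. Recovering the Kernel from Finitely Many Samples

In this section all constants are absolute, $L\ge2$, and $3/2\le h\le\pi/2$. A *test function* is a sum $\tau=\sum_{j=-L-1}^L\tau_je^{-i\omega_jx}$. It satisfies $|\int\tau\,d\nu|\le\|(\tau_j)\|\,\|S\nu\|$.

**Lemma 10.** *If $n\le2L-1$ and $\nu=c_+\delta_1+c_-\delta_{-1}+p\,dx\in\mathcal V_n$, then*

$$\sqrt L\,(|c_+|+|c_-|)+\|p\|_2\le Ce^{Cn^2/L}\|S\nu\|.$$

*Proof.* **Step 1: the bound with factor $C^L$.** The grid is symmetric, so we may treat real and imaginary parts separately and assume that $\nu$ is real. Choose $z_1,\dots,z_{2L+1}$ to consist of the sign changes of $p$ in $(-1,1)$, the point $-1$, and at least one copy of $1$. Then

$$\tau(x)=\prod_i\sin\frac{h(x-z_i)}2$$

is a test function with $\sum_j|\tau_j|\le1$. It vanishes at $\pm1$, and $p\tau$ has constant sign on $[-1,1]$. There each factor has modulus at least $|x-z_i|/3$. With $Q=\prod_i(x-z_i)$, we get $\|S\nu\|\ge3^{-2L-1}\|pQ\|_1$.

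The Mahler measure $\mathfrak m(f)=\exp\big(\frac1\pi\int_0^\pi\log|f(\cos\theta)|\,d\theta\big)$ is multiplicative. If $z=(u+u^{-1})/2$ with $|u|\ge1$, then $\mathfrak m(x-z)=|u|/2\ge(1+|z|)/4$. Factoring $p$ and using Eq. (A1), we obtain

$$4^{-n-2L-1}\|p\|_\infty\le\mathfrak m(pQ)\le\|pQ\|_\infty\le CL^2\|pQ\|_1.$$

Hence $\|p\|_\infty\le C^L\|S\nu\|$. The samples at $\pm\omega_0$ then bound $c_\pm$, because the corresponding $2\times2$ determinant has modulus $2\sin h$. This proves the lemma if $n\ge10^{-5}L$ or if $L$ is bounded.

**Step 2: a band-limited window.** Enlarging $n$ if necessary, we may now assume that $L$ is large and $\sqrt L\le n\le10^{-5}L$. Put $D=100n$ and $m=\lceil144D^2/L\rceil$, so that $m\le D/4$. With $\operatorname{sinc}x=\sin x/x$, let

$$\chi_0(x)=\prod_{i\ge1}\operatorname{sinc}^2\frac x{4i^2},\qquad\chi(x)=\chi_0(Lx/m)^m.$$

The spectrum of $\chi_0$ lies in $[-1,1]$. Its factors with $i\le\sqrt{|x|/8}$ are at most $1/4$, so $\chi_0(x)\le4e^{-\sqrt{|x|}/3}$. Thus $\chi$ is even, has spectrum in $[-L,L]$, and satisfies

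$$0\le\chi\le\chi(0)=1,\qquad\chi(x)\le4^me^{-4D\sqrt{|x|}}.$$

Bernstein's inequality $|\chi'|\le L$ implies $\int_{\mathbb R}\chi\ge1/L$. Since $\int_0^\infty e^{-D\sqrt u}\,du=2/D^2\le1/L$, it follows that

$$\int_u^\infty\chi\le4^me^{-3D\sqrt u}\int_{\mathbb R}\chi\qquad(u\ge0).$$

Define $w(x)=\int_{x-1}^{x+1}\chi\big/\int_{\mathbb R}\chi$. Its spectrum lies in $[-L,L]$, and

$$\tfrac13\le w\le1\ \text{ on }[-1,1],\qquad w(\pm(1+u))\le4^me^{-3D\sqrt u}.$$

Let $r$ be any polynomial of degree at most $D$. By Eq. (A1),

$$|(rw)(\pm(1+u))|\le D\,4^me^{-D\sqrt u}\|r\|_2.$$

In particular, $\|rw\|_{L^2(\mathbb R)}\le C4^m\|r\|_2$. Consider

$$\tau(x)=\sum_{l\in\mathbb Z}(-1)^l(rw)(x+lP).$$

Its coefficients are $\tau_j=P^{-1}\int_{\mathbb R}rw\,e^{i\omega_jx}\,dx$. They vanish for $|\omega_j|>L$, so $\tau$ is a test function. Since $P\ge4$ and $m\le D/4$, the terms with $l\ne0$ sum to at most $CDe^{-D/2}\|r\|_2$ on $[-P/2,P/2]$. Parseval's identity now gives

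$$\Big|\int rw\,d\nu\Big|\le\Theta\|r\|_2,\qquad\Theta=C4^m\|S\nu\|+CDe^{-D/2}\big(|c_+|+|c_-|+\|p\|_2\big). \tag{D1}$$

**Step 3: choice of $r$.** With $P_i$ the Legendre polynomials, put

$$s_+(x)=\frac{1+x}{2D^2}\sum_{i<D}(2i+1)P_i(x),\qquad s_-(x)=s_+(-x).$$

Then $s_\pm(\pm1)=1$, $s_\pm(\mp1)=0$ and $\|s_\pm\|_2\le\sqrt2/D$. The polynomial

$$r=\bar p-\bar p(1)s_+-\bar p(-1)s_-$$

vanishes at $\pm1$, and Eq. (A1) gives $\|r-\bar p\|_2\le\|p\|_2/25$. Hence $|\int rw\,d\nu|\ge(\frac13-\frac1{25})\|p\|_2^2$, and Eq. (D1) yields $\|p\|_2\le4\Theta$.

Taking $r=s_\pm$ instead gives $|c_\pm|/3\le\sqrt2(\Theta+\|p\|_2)/D$. Altogether,

$$D(|c_+|+|c_-|)+\|p\|_2\le C\Theta.$$

For large $L$, the second term of $\Theta$ is absorbed by the left side. Since $D\ge\sqrt L$ and $m\le Cn^2/L$, the lemma follows. ∎

Lemma 9 needs only integrals of the density. For these the estimate improves.

**Corollary 11.** *Under the same assumptions,*

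$$\|\nu\|_{1/4}\le C\big(1+L^{-1/4}e^{Cn^2/L}\big)\|S\nu\|,\qquad\|\nu\|_0\le C\big(\sqrt{\log L}+e^{Cn^2/L}\big)\|S\nu\|_w.$$

*Proof.* For an interval $I\subset[-1,1]$, expand $\mathbf 1_I=\sum_{j\in\mathbb Z}\tau_je^{-i\omega_jx}$ on $[-P/2,P/2]$. Let $\tau$ be the sum over the observed indices. Then $\sum_j|\tau_j|^2\le|I|$ and $|\tau_j|\le\min(|I|,|\omega_j|^{-1})$. Moreover,

$$\int_Ip=\int\tau\,d\nu-c_+\tau(1)-c_-\tau(-1)+\int_{-1}^1(\mathbf 1_I-\tau)p. \tag{D2}$$

Using $|\tau_j|\le|I|^{1/4}|\omega_j|^{-3/4}$, we get

$$\Big|\int\tau\,d\nu\Big|\le|I|^{1/2}\|S\nu\|,\qquad\|\tau\|_\infty\le C|I|^{1/4}L^{1/4},\qquad\|\mathbf 1_I-\tau\|_2\le C|I|^{1/4}L^{-1/4}.$$

Equation (D2) and Lemma 10 give the first claim.

For the second, $|\tau_j|\le|\omega_j|^{-1}$ gives $|\int\tau\,d\nu|\le C\sqrt{\log L}\,\|S\nu\|_w$ and $\|\mathbf 1_I-\tau\|_2\le CL^{-1/2}$. Also $\|\tau\|_\infty\le C$, since the partial sums of $\sum_{j\ge0}\sin((2j+1)\theta)/(2j+1)$ are uniformly bounded. Now use Eq. (D2), Lemma 10 and $L^{-1/2}\|S\nu\|\le C\|S\nu\|_w$. ∎

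## E. Analysis of the Learning Algorithm

### 1. Proof of Theorem 6

The main point is that a perturbation of degree $d$ changes the kernel by a function extremely close to a polynomial of slightly higher degree.

Let $n=\lfloor(1+\varepsilon/2)d\rfloor$. Since $(1+\varepsilon/2)(2-\varepsilon)<2$, we have $n\le2L-1$. Fix $R\ge2$ and $\psi\in\Pi_d$, and put

$$\nu=(\mu_{\phi_*+s\psi}-\mu_{\phi_*})/s.$$

For all small $s\ne0$, Eqs. (A1), (A3) and (C3) bound the density of $\nu$ on $|x|\le R$ by $C_R(14R)^d\|\psi\|_\infty$. Here $C_R$ does not depend on $d$. Replace the density by its degree-$n$ Taylor polynomial at $0$, and call the resulting measure $\nu_n\in\mathcal V_n$. On $[-1,1]$ the density changes by at most

$$2R^{-n-1}C_R(14R)^d\|\psi\|_\infty\le\eta\|\psi\|_\infty,\qquad\eta=2C_R\big(14R^{-\varepsilon/2}\big)^d.$$

Apply Lemma 9, then Corollary 11 to $\nu_n$, and then Eq. (A5). Since $n\le3d/2$, a suitable absolute $C_0$ gives

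$$\|\psi\|_{C^{1/4}}\le C\|\nu\|_{1/4}\le C\kappa\|S\nu\|+C\kappa\eta\|\psi\|_\infty.$$

Here $C$ does not depend on $R$, and $\kappa\le2e^{2C_0d}$. Choose $R$, and then $d_0$, so large that $C\kappa\eta\le1/2$. The last term is then absorbed by the left side. Letting $s\to0$ turns $S\nu$ into $J\psi$ and proves the first claim.

If $L=d^2$, then $n^2/L\le9/4$. The same argument with $\gamma=0$ and the weighted bound of Corollary 11 proves the second claim. ∎

### 2. Accuracy of the initial estimate

**Lemma 12.** *Under the assumptions of Theorem 7, $\|\phi_0-\phi_*\|_\infty$ is negligible after shifting $\phi_0$ by a multiple of $2\pi$.*

*Proof.* Obtain $\mu_d\in\mathcal V_d$ from $\mu_\phi$ by truncating the Taylor series of $g_\phi$ at degree $d$. Since Eq. (C3) holds for every $R$, the truncation error is negligible on $|x|\le3$. Least squares gives $\|S(\tilde\mu-\mu_d)\|\le\|y-S\mu_d\|$, which is negligible too. Lemma 10 and Eq. (A1) lose only a factor $e^{Cd}$. By Eq. (6), both $|\tilde\alpha_\pm-\alpha_\pm|$ and $\|\tilde k-k\|_{(3)}$ are therefore negligible.

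By Cauchy's estimate, the starting values $a_{0,l},b_{0,l}$ in Eq. (7) have errors at most $\eta\,l!$, with $\eta$ negligible. By Eq. (C1), the true values satisfy $|a_{m,l}|,|b_{m,l}|\le K(m+l)!$ for some $K=K(A,\beta)$. Put $\Gamma=2K+2$, and take $d$ so large that $\eta\Gamma^d\le1$.

We claim that the errors at $(m,l)$ are at most $\eta\Gamma^m(m+l)!$. Assume this up to level $m$. The computed values at those levels then obey the same bounds as the true ones, with $K+1$ in place of $K$. Since

$$\binom mr\,r!\,(m-r+l)!\le(m+l)!,$$

each of the $m+1$ summands in Eq. (7) has error at most $(2K+1)\eta\Gamma^m(m+l)!$. The term $b_{m,l+1}$ adds at most $\eta\Gamma^m(m+l+1)!$. This proves the claim at level $m+1$.

Consequently $\|\phi_0'-\phi_*'\|_\infty\le2d\eta\Gamma^d$, which is negligible. By Eqs. (6) and (A3), $\phi_0(0)-\phi_*(0)$ is negligible modulo $2\pi$. ∎

### 3. Proof of Theorem 7

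The iteration commutes with shifts by $2\pi$, so we fix the shift from Lemma 12. Put $e_i=\phi_i-\phi_*$ and $r=y-\mathcal F(\phi_*)$. Equations (A3) and (A4) give $\|r-\zeta\|\le(C/d)^d$. Thus $\|r\|$ and $\|e_0\|_\infty$ are negligible.

The two data norms differ by a factor at most $Cd$. For either one, Theorem 6 bounds $J^+$, and Eq. (A4) bounds the first two derivatives of $\mathcal F$, all by $e^{Cd}$. Hence, within distance $e^{-C'd}$ of $\phi_*$, the map $J_i$ is injective and $\|J_i^+-J^+\|\le e^{C'd}\|e_i\|_\infty$. There,

$$e_{i+1}=J_i^+r+J_i^+\big(\mathcal F(\phi_*)-\mathcal F(\phi_i)+J_ie_i\big).$$

By Taylor's theorem, there is $\Lambda=e^{\mathcal O(d)}$ such that $\|e_i\|_\infty\le1/\Lambda$ implies

$$\|e_{i+1}\|_\infty\le\Lambda\big(\|r\|+\|e_i\|_\infty^2\big),\qquad\|e_{i+1}-J^+r\|_\infty\le\Lambda\|e_i\|_\infty\big(\|r\|+\|e_i\|_\infty\big). \tag{E1}$$

Let $z_i=2\Lambda\|e_i\|_\infty$ and $\rho=4\Lambda^2\|r\|$. For large $d$, both $z_0$ and $\rho$ are at most $1/2$. The first inequality gives $z_{i+1}\le\max(\rho,z_i^2)$, so $z_i\le\max(\rho,2^{-2^i})$. After $\lceil2\log_2d\rceil$ steps, $z_i\le\max(\rho,2^{-d^2})$.

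The second inequality in Eq. (E1), applied to the last step, now gives

$$\|\hat\phi-\phi_*-J^+r\|_\infty\le e^{Cd}\big(\|r\|^2+4^{-d^2}\big).$$

Replacing $\phi_*$ by $\phi$ and $r$ by $\zeta$ proves the theorem. ∎

## F. Information-Theoretic Lower Bounds

We use one identity twice. If $\psi(0)=\psi(1)=0$, perturbing $\phi$ by $\psi$ leaves the end factors of the rotating frame unchanged. Equation (C2) then gives, in both the operator and Frobenius norms,

$$\|DU[\psi]\|=\frac12\Big\|\int_0^1\psi'(t)\,V(t)^{-1}ZV(t)\,dt\Big\|. \tag{F1}$$

### 1. Proof of Theorem 2

The next lemma is Le Cam's two-point method in our setting.

**Lemma 13.** *Let $\phi_1,\phi_2\in\mathscr P_{\beta,A}$ with $\|\phi_1-\phi_2\|_\infty\le\pi$, and put $\Delta_j=\|U_{\phi_1}(\omega_j)-U_{\phi_2}(\omega_j)\|$. If $M\sum_{j=0}^L\Delta_j^2\le1$, then $\mathcal R\ge\|\phi_1-\phi_2\|_\infty/16$.*

*Proof.* Given the past, the two purified output states of a shot at $\omega_j$ have overlap at least $1-\Delta_j^2/2$. For any measurement, the Hellinger affinity of the outcome distributions is at least this overlap [11]. By backward induction over the shots, the laws $P_1,P_2$ of the full record satisfy

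$$\int\sqrt{dP_1\,dP_2}\ge\prod_j(1-\Delta_j^2/2)^M\ge\frac12.$$

Cauchy–Schwarz gives $\int\min(dP_1,dP_2)\ge1/8$. By the triangle inequality, the two risks sum to at least $\|\phi_1-\phi_2\|_\infty/8$. ∎

**Part (a).** Let $\lambda=\frac A4\min(1,\beta)$ and $m=\max(2,\lfloor\lambda/4\rfloor)$. Compare $\phi_1=2\lambda t$ with $\phi_2=\phi_1+s\psi$, where $\psi=(4t(1-t))^m$. Both lie in the class for small $s>0$, and $\|\psi\|_\infty=1$.

At $\phi_1$, Eq. (C2) has constant coefficients. Hence

$$V^{-1}ZV=Z_0+Z_1e^{2i\Omega t}+Z_1^\dagger e^{-2i\Omega t},\qquad\Omega=\sqrt{\omega^2+\lambda^2},\qquad\|Z_1\|\le1.$$

The constant term does not contribute to Eq. (F1), since $\int\psi'=0$. Rodrigues' formula gives $\|\psi^{(m)}\|_\infty=4^mm!$. Integrating by parts $m-1$ times, we obtain

$$\|DU[\psi]\|\le4^mm!\,(2\Omega)^{1-m}.$$

This is at most $16/\omega$ if $\lambda<8$, and at most $2\lambda^22^{-m}/\omega$ otherwise. In both cases it is at most an absolute constant times $e^{-\lambda/8}/\omega$.

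The point masses of $\mu_{\phi_2}$ do not depend on $s$. By Eq. (C1), its density differs from its linearization in $s$ by $\mathcal O(s^2)$, uniformly on $[-1,1]$. Since $\sum_j\Delta_j^2=\frac12\|\mathcal F(\phi_1)-\mathcal F(\phi_2)\|^2$, Eq. (A5) gives, for every $L$,

$$\Big(\sum_j\Delta_j^2\Big)^{1/2}\le K_0e^{-\lambda/8}s+Cs^2,$$

with $K_0$ absolute. For $M\ge M_0$, take $s=e^{\lambda/8}/(2K_0\sqrt M)$ and apply Lemma 13. Monotonicity of $\mathcal R$ in $M$ gives the bound $c/\sqrt M$ for smaller $M$.

**Part (b).** Let $m=\lfloor d^2/(120L)\rfloor$ and $r=\lfloor d/(2m)\rfloor$. Then $1\le m\le d/60$ and $r\ge d/(4m)$. With $T_r$ the Chebyshev polynomial, put

$$p=\frac{d^m}{dx^m}\big(1-T_r(x)^2\big)^m.$$

Its degree is at most $d$, and

$$|p(1)|=m!\,(2r^2)^m\ge(2mr^2/e)^m\ge(15L/e)^m.$$

For $|\omega|\le2L$, which includes all the amplitudes, $m$ integrations by parts give

$$\Big|\int_{-1}^1p(x)e^{-i\omega x}\,dx\Big|\le2(2L)^m\le2e^{-m}\|p\|_\infty.$$

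Set $\psi(t)=p(2t-1)/\|p\|_\infty$. At the zero pulse,

$$DU[\psi]=-i\omega Y\int_0^1\psi(t)e^{-i\omega(2t-1)X}\,dt,$$

which has norm at most $2Le^{-m}$. For the pair $0$ and $s\psi$, Eq. (A4) therefore gives $\Delta_j\le2Le^{-m}s+CL^2s^2$.

Suppose $s\le(c/d)^d$ with $c$ small. Then $s\psi$ lies in the class by Eq. (A2), and $Ls\le e^{-m}$ because $L\le d^2$ and $m\le d$. Thus $\sum_j\Delta_j^2\le CL^3e^{-2m}s^2$. Apply Lemma 13 with

$$s=\min\{(c/d)^d,\ cL^{-3/2}e^mM^{-1/2}\}.$$

**Part (c).** Write $U_\phi=u_0I+i(u_1X+u_2Y+u_3Z)$ with real coefficients. Since $U_{-\phi}=XU_\phi X$, the coefficients $u_0,u_1$ are even in $\phi$, and $u_2,u_3$ are odd.

Consider the sphere $\|\phi\|_\infty=(c/L)^{2L+2}$ in the $(2L+3)$-dimensional space $\Pi_{2L+2}$. It lies in the class by Eq. (A2). The map $\phi\mapsto(u_2(\omega_j),u_3(\omega_j))_{j=0}^L$ into $\mathbb R^{2L+2}$ is continuous and odd. By the Borsuk–Ulam theorem it vanishes at some $\phi$ on the sphere. The pulses $\phi$ and $-\phi$ then have identical propagators at all $L+1$ amplitudes, and Lemma 13 applies. ∎

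### 2. Lower bound in Theorem 4

Let $p_k$ be the orthonormal Legendre polynomials on $[0,1]$. For large $N$, put $d=\lfloor\sqrt{\log N}\rfloor$, $r=N^{-1/4}$, and

$$\phi_\theta=\sum_{k=1}^d\theta_k\psi_k,\qquad\psi_k(t)=\int_0^tp_k,\qquad\theta\in[-r,r]^d.$$

By Eq. (A2), these pulses lie in the class, and they are bounded by $1$. Take the representative of $\hat\phi(t)$ in $(-\pi,\pi]$ and clip it to $[-1,1]$. Its ordinary error is at most the original error modulo $2\pi$, so we may work with ordinary errors.

Each $\psi_k$ vanishes at both ends. Equation (F1) and Bessel's inequality give, for every $\omega$ and $\theta$,

$$\sum_k\|\partial_{\theta_k}U\|_F^2\le\frac14\int_0^1\|V^{-1}ZV\|_F^2\,dt=\frac12.$$

Given the past, the Fisher information of one shot about $\theta_k$ is at most $4\|\partial_{\theta_k}U\|^2$ [11]. By the chain rule, the Fisher informations $I_k(\theta)$ of the full record satisfy $\sum_kI_k(\theta)\le2N$ for every adaptive protocol.

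Give the $\theta_k$ independent priors with density $r^{-1}\cos^2(\pi\theta_k/2r)$. Each prior has Fisher information $\pi^2/r^2$. The linear functional $f_k=\int_0^1\phi_\theta\,p_{k+1}$ satisfies

$$\frac{\partial f_k}{\partial\theta_k}=\frac1{2\sqrt{(2k+1)(2k+3)}}\ge\frac1{4(k+1)}.$$

For $\hat f_k=\int_0^1\hat\phi\,p_{k+1}$, the van Trees inequality [12] in the coordinate $\theta_k$ states that

$$\mathbb E(\hat f_k-f_k)^2\ge\frac{(\partial f_k/\partial\theta_k)^2}{\mathbb EI_k+\pi^2/r^2},$$

where the expectations include the prior. Sum over $k$ and apply the Bessel and Cauchy–Schwarz inequalities:

$$\mathbb E\int_0^1|\hat\phi-\phi_\theta|^2\,dt\ge\frac{\big(\sum_{k=1}^d\frac1{k+1}\big)^2}{16\,(2N+\pi^2d\sqrt N)}\ge c\,\frac{(\log\log N)^2}N.$$

The worst case over $\phi$ and $t$ is at least this average. Monotonicity in $N$ covers the remaining values of $N$. ∎

## G. Unitary Tomography and Sign Alignment

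Tomography determines $U_j=U_\phi(\omega_j)$ only up to sign. Reference [1] aligns consecutive signs when the spacing is at most $1/2$. In Eq. (1) the spacing is close to $\pi/2$, so neighbors can be almost orthogonal in the real inner product $\langle U,U'\rangle=\frac12\operatorname{Tr}(U^\dagger U')$ on $\mathrm{SU}(2)$. Using two neighbors restores a constant margin.

**Lemma 14.** *If $\pi/2-0.04\le h\le\pi/2$, then $\langle U_{j+1},\,U_j-U_{j-1}/\pi\rangle\ge1/4$ for every $j$.*

*Proof.* Let $f(s)=\langle U_{j+1},U_\phi(\omega_{j+1}-s)\rangle$. This function is entire of exponential type at most $1$. On $\mathbb R$ it is real, with $|f|\le1$, $|f'|\le1$ and $f(0)=1$. Hence $f'(0)=0$.

The function $(f(s)-\cos s)/s$ is therefore entire of type at most $1$, square integrable on $\mathbb R$, and zero at $0$. Shannon's sampling formula with nodes $k\pi$, evaluated at $s=\pi/2$, gives

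$$\frac2\pi f\Big(\frac\pi2\Big)=\sum_{k\ne0}\frac{1-(-1)^kf(k\pi)}{\pi^2k(k-\frac12)}\ge\frac{2\,(1+f(\pi))}{\pi^2},$$

because every term is nonnegative. Thus $f(\pi/2)-f(\pi)/\pi\ge1/\pi$, and

$$f(h)-\frac{f(2h)}\pi\ge\frac1\pi-0.04\Big(1+\frac2\pi\Big)>\frac14.\qquad∎$$

*Proof of Lemma 8.* For each pair of Pauli operators $\sigma_k,\sigma_l$, use $\lfloor M_j/9\rfloor$ shots that prepare the $+1$ eigenstate of $\sigma_l$ and measure $\sigma_k$. The sample means form an unbiased estimate $\hat R_j$ of the rotation matrix

$$(R_j)_{kl}=\tfrac12\operatorname{Tr}(\sigma_kU_j\sigma_lU_j^\dagger).$$

By Hoeffding's inequality, the entries of $\hat R_j-R_j$ are independent and sub-Gaussian with scale $C/\sqrt{M_j}$. All of them have modulus at most $M^{-2/5}$, except with probability at most $CLe^{-cM^{1/5}}\le M^{-2}$. We work on this event.

Project $\hat R_j$ to the nearest rotation and lift it to $\hat U_j\in\mathrm{SU}(2)$. Choose the sign of $\hat U_0$ so that its trace is positive. This sign is correct because $\langle I,U_0\rangle\ge1-\omega_0>1/5$. Put $\hat U_{-1}=Z\hat U_0Z$, and choose each later sign so that

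$$\langle\hat U_{j+1},\,\hat U_j-\hat U_{j-1}/\pi\rangle>0.$$

By Lemma 14 and induction, every sign is correct. Define

$$y_j=(\hat U_j)_{00}+(\hat U_j)_{01},\qquad y_{-j-1}=(\hat U_j)_{00}-(\hat U_j)_{01}.$$

The projection and the local lifts are smooth near the compact group $\mathrm{SO}(3)$, with uniformly bounded first and second derivatives. Let $(\xi_j,\xi_{-j-1})$ be the first-order Taylor term of $(y_j,y_{-j-1})$ at $R_j$. It is a fixed bounded linear function of $\hat R_j-R_j$, defined whether or not the event holds. It is therefore centered and sub-Gaussian with scale $C/\sqrt{M_j}$. Taylor's theorem gives both bounds in the lemma. ∎
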